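# Imitating Contracting Rate Units with Stochastic Hidden Units

Claude

*Autonomous unpublished manuscript*

### Abstract

Tyrcha and Hertz proposed two models for the unrecorded part of a kinetic Ising network: deterministic rate units and stochastic binary spins. We ask how well the second can imitate the first. When the matrix of couplings among the rate units has norm less than 1, we construct, for all large $m$, a network with $m$ hidden spins that reproduces the visible process with relative entropy at most $e^{-cm^2}$ per time step. The construction uses strong couplings, including hidden-to-hidden ones. The order $m^2$ cannot be improved in general. For a single self-coupled rate unit with suitable activation functions arbitrarily close to tanh, every network with $m$ hidden spins has error at least $e^{-Cm^2}$. The noise in the spins is essential: for a single self-coupled tanh unit, $m$ noiseless bits cannot do better than $e^{-Cm}$.

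## 1 Introduction

A model fitted to multineuron recordings has to account for the neurons that were not recorded. Tyrcha and Hertz [1] derived learning rules for two ways of doing so. In one, the hidden units are stochastic spins like the visible ones; this model has been studied further in [2, 3]. In the other, they are continuous and deterministic, and each stands for the firing rate of a large population. The second model appears to be much more economical, since the mean activity of $m$ independent spins fluctuates by $m^{-1/2}$. One may ask how many spins a rate unit is really worth if they are wired in the best possible way.

Several ways of replacing continuous units by binary ones are known. Averaging over copies [4] or over time [5] gives errors that fall as a power of the resources used. One can also round the rates and simulate the resulting finite automaton, for which $O(\sqrt n)$ threshold units suffice when there are $n$ states [6, 7, 8]. Rounding is limited by the number of predictions that a finite memory can distinguish [9]. We show below that, for a self-coupled rate unit, no such scheme with $m$ bits has error below $e^{-Cm}$. Randomness is known to save neurons in some other tasks, such as approximate counting [10].

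In this paper we show that $m$ stochastic spins imitate any fixed contracting rate network with error $e^{-cm^2}$. This is far smaller than the precision with which their state could store a single rate. The couplings, of which there are about $m^2$, hold a table of the activation function, and the probability distribution of the spins carries the rates. We prove a matching lower bound for rate units that describe populations with distributed thresholds. We do not prove it for the single pure tanh unit.

We use several ideas from earlier work. The hidden Markov representation in Sect. 4 is an intertwining in the sense of Rogers and Pitman [11]. Square-root addressing of a table is familiar from neural circuits [7, 12]. Section 3 is related to Bernoulli factories for analytic functions [13], although those use an unbounded number of coin tosses and we cannot. The lower bound follows the redundancy arguments of universal coding [14, 15].

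## 2 Continuous and stochastic hidden units

### 2.1 Models

There are $N_v$ visible spins $s_i(t)=\pm1$. A spin with field $H$ takes the value $+1$ at the next step with probability $(1+\tanh H)/2$. All spins are updated simultaneously and independently, given the present state.

A *rate network* has $h$ hidden units $\mu_a(t)\in[-1,1]$. The visible fields and the hidden dynamics are
$$
H(t)=Js(t)+K\mu(t),\qquad \mu(t+1)=g\big(Ls(t)+M\mu(t)\big), \tag{1}
$$
with $g$ applied to each component. Biases are allowed everywhere, and we regard them as included in $Js$ and $Ls$.

In [1], $g=\tanh$. We allow the larger class $\mathcal G$ of functions
$$
g(x)=\int\tanh(x+b)\,d\nu(b), \tag{2}
$$
where $\nu$ is a probability measure on $[-1,1]$. If $\nu$ has $d$ atoms, such a unit is just $d$ tanh units with a common input and different biases, so we remain within the model of [1]. Every $g\in\mathcal G$ is holomorphic and bounded by 1 for $|\operatorname{Im}x|\le\pi/4$. On the real line $0<g'\le1$, and $g'$ is bounded below on bounded intervals, uniformly in $g$.

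A *stochastic network* has $m$ hidden spins $\sigma_a(t)$. The field on each spin, visible or hidden, is an arbitrary affine function of $(s(t),\sigma(t))$.

### 2.2 Objective function and results

Let $P_T$ be the law of $s(1),\dots,s(T)$ in a rate network started from a given state. Let $P'_T$ be their law in a stochastic network with the same $s(0)$. The cost function of [1] is the negative log likelihood, and its expected excess per step is
$$
D=\limsup_{T\to\infty}\frac1T\,\mathrm{KL}(P_T\|P'_T). \tag{3}
$$
We write $D_m$ for the infimum of $D$ over all stochastic networks with $m$ hidden spins and all laws of $\sigma(0)$.

**Theorem 1.** *Consider a rate network with $g\in\mathcal G$ and operator norm $\|M\|<1$. There are $c>0$ and $m_0$, depending on its couplings and biases but not on $g$, with the following property. For every $m\ge m_0$ there is a stochastic network with $m$ hidden spins and finite couplings such that, for a suitable law of $\sigma(0)$,*
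$$
P'_T[s]\ \ge\ \exp\!\big(-Te^{-cm^2}\big)\,P_T[s] \tag{4}
$$
*for every $T$ and every visible history $s$. In particular $D_m\le e^{-cm^2}$, and the total variation distance between $P_T$ and $P'_T$ is at most $Te^{-cm^2}$.*

The lower bounds concern one rate unit that receives input, has memory and is seen by the visible spins:
$$
h=1,\qquad 0<|M|<1,\qquad K\ne0,\qquad L\ne0. \tag{5}
$$

**Theorem 2.** *Fix couplings satisfying (5), and fix $0<\gamma\le1$. There is a constant $C$ such that:*

*(a) For every large $m$ there is a $g\in\mathcal G$, made of at most $Cm^2$ tanh units, for which $D_m\ge e^{-Cm^2}$.*

*(b) There is a single $g\in\mathcal G$ with $\sup_{\mathbb R}|g-\tanh|\le\gamma$ for which $D_m\ge e^{-Cm^2}$ for all large $m$. This holds for almost every member of the family (19) below.*

For the activation functions in (b), the number of spins needed to reach error $\epsilon$ is therefore of exact order $\sqrt{\log(1/\epsilon)}$.

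**Theorem 3.** *Assume (5), with any $g\in\mathcal G$, including tanh. Consider a model with $m\ge1$ hidden bits in which $\sigma(0)$ is fixed, and both the value of $\sigma(t+1)$ and the law of $s(t+1)$ are arbitrary fixed functions of $(s(t),\sigma(t))$. Then $D\ge e^{-Cm}$, where $C$ depends only on the rate network.*

Sections 3 and 4 prove Theorem 1, and Sect. 5 proves the other two.

## 3 Computing with stochastic units

Here and in Sect. 4, $n$ is a large power of 4. Constants do not depend on $n$. We write $a\approx b$ when $|a-b|\le Ce^{-cn}$ uniformly in the arguments. Our aim is to toss a coin whose bias is a given analytic formula, to this accuracy, with $O(\sqrt n)$ units.

### 3.1 Circuits and tables

Inside circuits we let units take the values 0 and 1, which only changes couplings and biases. A *gate* is a noiseless unit that fires when its field is positive. Gates will be replaced by spins at the end.

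A *circuit* is a layered network of spins and gates in which each layer reads only the preceding one. It is *small* if it has $O(\log n)$ inputs and outputs, $O(\sqrt n)$ units and $(\log n)^{O(1)}$ layers. Arithmetic on integers of $O(\log n)$ bits takes $(\log n)^{O(1)}$ gates, as does carrying such integers through the layers. A bounded number of small circuits can therefore be combined into a small circuit.

An *estimator with bound $A$* for a function $f$ of the inputs is a small circuit with a bounded number of output bits. Each output pattern is assigned a complex number of modulus at most $A$, and the resulting random number $Z$ must satisfy $\mathbb EZ\approx f$. We use four rules.

**(i) Sums, products and cases.** Independent estimators can be added or multiplied, and their bounds add or multiply. If input bits select one of a bounded number of cases, we run an estimator for each case and use the selected one.

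**(ii) Averages.** We may average over an integer argument $0\le N<2^p$, where $p=O(\log n)$, with probabilities proportional to $e^{-bN}$ for any $b\ge0$. The binary digits of $N$ are independent, so one layer of spins draws them. The bound is unchanged.

**(iii) Tables.** A *table* is any list of numbers $y_j$, $0\le j<n$. Suppose they are real, and let $u$ be an affine function of further input bits. Then a small circuit can output 1 with probability exactly
$$
\tfrac12\big[1+\tanh(y_j+u)\big]. \tag{6}
$$
To see this, write $j=(j_1,j_2)$ with $j_1,j_2<\sqrt n$. A layer of $2\sqrt n$ gates computes the indicators of the values of $j_1$ and $j_2$. The next layer has $\sqrt n$ spins. Spin $a$ receives $u$ and has coupling $y_{(a,b)}$ from the indicator of $j_2=b$. Two more layers select the output of spin $j_1$.

In particular, a complex table with $|y_j|\le A$ has an estimator with bound $3A$: take $Z=2A(\pm1\pm i)$ and draw the signs by (6).

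**(iv) Exponentials of integers.** If $\operatorname{Re}\zeta\le0$, then $e^{\zeta N}$, as a function of an integer $0\le N\le n^{O(1)}$, has an estimator with constant bound. It is a product of a bounded number of tables, indexed by the digits of $N$ in base $n$.

We also use the exponential accuracy of the trapezoidal rule [16]. Suppose a function is holomorphic for $|\operatorname{Im}x|<b$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $A$ on each horizontal line. Then the rule with step $1/n$ has error at most $2A/(e^{2\pi bn}-1)$. Similarly, suppose a periodic function of several variables is holomorphic and bounded in a fixed neighborhood of the real torus. Then its average over the grid with $n$ points per coordinate is $\approx$ its mean, because its Fourier coefficients decay exponentially.

### 3.2 Derivation of the Cauchy kernel

Multiplying $t$ independent estimators gives the $t$th power of a table, but it uses $t$ copies of the table. The first lemma needs only a bounded number of copies.

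**Lemma 1.** *Let $z_j$ be a table with $\operatorname{Re}z_j\ge0$ and $|z_j|\le2$. Let $t\in[0,2n]$ range over multiples of $1/(4n)$. Then $e^{-t(z_j+1/24)}$, as a function of $(j,t)$, has an estimator with an absolute bound.*

*Proof.* Write $z_j=y_j^2+iy'_j$ with real $y_j,y'_j\in[-2,2]$. By (i) it is enough to treat $\psi(y_j)$ for a real table in $[-2,2]$, where
$$
\psi(x)=e^{-t/48}e^{-tx^2}\quad\text{or}\quad\psi(x)=e^{-t/48}e^{-itx}.
$$
Put $w=1/100$ and $\lambda=\pi/(2w)$. In both cases $|\psi|\le1$ for $|\operatorname{Im}x|\le2w$.

The density $(2w)^{-1}\operatorname{sech}\lambda x$ has Fourier transform $\operatorname{sech}w\xi$. Averaging over the shifts $\pm iw$ multiplies $e^{i\xi x}$ by $\cosh w\xi$. Hence
$$
\psi(y)=\frac1{4w}\int\big[\psi(x+iw)+\psi(x-iw)\big]\operatorname{sech}\lambda(x-y)\,dx. \tag{7}
$$
Apply the trapezoidal rule with $b=w/2$ and discard $|x|>n$. Up to $O(e^{-cn})$, uniformly in $t$ and $y$, this replaces the integral by $1/n$ times a sum over
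$$
x=\varepsilon(N+\tfrac12)/n,\qquad \varepsilon=\pm1,\quad 0\le N<n^2 .
$$
At these points,
$$
\operatorname{sech}\lambda(x-y_j)=2e^{-\lambda|x|}\cdot e^{\varepsilon\lambda y_j}\cdot\tfrac12\big[1+\tanh(\lambda|x|-\varepsilon\lambda y_j)\big]. \tag{8}
$$
The first factor, divided by $n$, is a bounded multiple of a law for $N$ allowed in (ii). The second is a bounded table. The third has the form (6), since $|x|$ is affine in the digits of $N$.

Finally, $\psi(x\pm iw)$ equals
$$
e^{-t(1/48-w^2)}\,e^{-tx^2}\,e^{\mp2iwtx}\quad\text{or}\quad e^{-t(1/48\mp w)}\,e^{-itx}.
$$
Each of $t$, $t|x|$ and $tx^2$ is a fixed multiple of an integer of size $n^{O(1)}$ that the circuit can compute. Rule (iv) therefore applies to every factor. ∎

Let $\omega=e^{2\pi i/n}$.

**Lemma 2.** *If $y_j$ and $y'_{j'}$ are complex tables bounded by $1/8$, then $\omega^k/(\omega^k-y_j-y'_{j'})$, as a function of $(k,j,j')$, has an estimator with an absolute bound.*

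*Proof.* The numerator is a table. By distinguishing four cases for $k$, we may fix $\eta\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\eta\omega^k)\ge1/\sqrt2$. It remains to estimate $1/z$, where
$$
z=\eta(\omega^k-y_j-y'_{j'})=\tfrac14+z^{(1)}+z^{(2)}+z^{(3)},
$$
$$
z^{(1)}=\eta\omega^k-\tfrac12,\qquad z^{(2)}=\tfrac18-\eta y_j,\qquad z^{(3)}=\tfrac18-\eta y'_{j'}.
$$
These three tables satisfy the assumptions of Lemma 1. Poisson summation gives
$$
\sum_{u\in\mathbb Z+1/2}e^{-zu^2/n}=\sqrt{\pi n/z}\,\sum_{l\in\mathbb Z}(-1)^le^{-\pi^2nl^2/z}.
$$
Since $\operatorname{Re}z\ge1/4$ and $|z|\le5/4$, squaring and truncating yields
$$
\frac1z\approx\frac1{\pi n}\sum_{|u|,|v|<n}e^{-u^2/(8n)}e^{-v^2/(8n)}\prod_{l=1}^3e^{-t(z^{(l)}+1/24)},\qquad t=\frac{u^2+v^2}{n}, \tag{9}
$$
where $u$ and $v$ are half-integers.

Using (ii), draw $u$ and $v$ independently from the law $q(u)\propto e^{-|u|/\sqrt n}$ on this range. The correcting weight $n^{-1/2}e^{-u^2/(8n)}/q(u)$ is a bounded table indexed by $|u|$. Lemma 1 supplies the remaining factors. ∎

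### 3.3 Coins with analytic biases

An *expression* in real variables $x\in[0,2\pi]^p$ is either one of the variables or has the form
$$
f=F_1(f_1)+F_2(f_2), \tag{10}
$$
where $f_1,f_2$ are expressions and $F_1,F_2$ are functions of one complex variable. It is *regular* if, for some $\rho_0>0$, every $F_i$ occurring in it is holomorphic and bounded by $1/\rho_0$ within distance $\rho_0$ of the values of its argument.

Regular expressions are Lipschitz. They are closed under sums, under products (write a product as a difference of squares), and under division by expressions bounded away from zero. A *grid point* is a point whose coordinates are $2\pi j/n$ with $0\le j<n$.

**Lemma 3.** *Consider a probability vector of fixed length whose entries are regular expressions, each at least $\gamma>0$. There is a small circuit which, given a grid point, draws from this vector with relative error $O(e^{-cn})$ in every probability. The constants depend only on the length of the vector, the shapes of the expressions, $\rho_0$ and $\gamma$.*

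*Proof.* Deciding on the outcomes one after another reduces the problem to a coin whose bias $f\in[\gamma,1-\gamma]$ is a regular expression.

Divide $[0,2\pi]^p$ into dyadic cubes of side $\delta$, a small constant. The leading input bits determine the cube, so we may work in one cube. Choose a point $x^0$ in it, and write $\Delta f=f(x)-f(x^0)$ for any expression $f$. For (10) put
$$
\Delta F_i(z)=F_i\big(f_i(x^0)+z\big)-F_i\big(f_i(x^0)\big),
$$
so that $\Delta f=\Delta F_1(\Delta f_1)+\Delta F_2(\Delta f_2)$.

Define $C_{f,\rho}(k)=\rho\omega^k/(\rho\omega^k-\Delta f)$. If $|\Delta f|\le\rho/2$ and $\Psi$ is holomorphic and bounded for $|z|\le2\rho$, then expanding both factors in power series gives
$$
\Psi(\Delta f)=\frac1n\sum_{k=0}^{n-1}\Psi(\rho\omega^k)\,C_{f,\rho}(k)+O\big(2^{-n}\sup|\Psi|\big). \tag{11}
$$

*First claim: for every regular $f$, every $\rho>0$ and all small enough $\delta$, the function $C_{f,\rho}$ of $(x,k)$ has an estimator whose bound is independent of $\delta$.*

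We use induction on $f$. If $f$ is a variable, then $\Delta f/\rho$ is a table bounded by $1/8$, and Lemma 2 applies. For (10), choose $\rho'\le\rho_0/4$ such that $|\Delta F_i(z)|\le\rho/8$ for $|z|\le2\rho'$. Applying (11) in each of two variables gives
$$
C_{f,\rho}(k)\approx\frac1{n^2}\sum_{k_1,k_2}
\frac{\omega^k\;C_{f_1,\rho'}(k_1)\,C_{f_2,\rho'}(k_2)}
{\omega^k-\Delta F_1(\rho'\omega^{k_1})/\rho-\Delta F_2(\rho'\omega^{k_2})/\rho}.
$$
The claim follows from Lemma 2, the induction hypothesis and rules (i) and (ii).

*Second claim: for small $\delta$, $\Delta f$ has an estimator with bound $A\delta$, where $A$ is independent of $\delta$.*

For a variable this is (iii). For (10), write $\Delta F_i(z)=z\Psi_i(z)$, where $\Psi_i$ is holomorphic and bounded on a disc of fixed radius. By (11) and the first claim, $\Psi_i(\Delta f_i)$ has an estimator with bound independent of $\delta$. Multiply it by the estimator of $\Delta f_i$ given by induction, and add the two terms.

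Now fix $\delta$ with $A\delta\le\gamma/2$, and let $Z$ estimate $\Delta f$. The number $f(x^0)+\operatorname{Re}Z$ always lies in $[\gamma/2,1-\gamma/2]$, and it is determined by a bounded number of bits. Decode those bits and let one last spin fire with this probability. Its overall bias is $\approx f(x)$. ∎

## 4 Replacing the rate units

### 4.1 A finite output alphabet

For each $i$, the finitely many numbers $-(Js)_i$ cut the real line into intervals. Choose an interior point in each. Let $\xi_i(t)$ be independent variables with distribution function $(1+\tanh)/2$. Let $o_i(t)$ be the chosen point of the interval containing $(K\mu(t))_i+\xi_i(t)$. Then
$$
s_i(t+1)=\operatorname{sgn}\big[(Js(t))_i+o_i(t)\big] \tag{12}
$$
reproduces the visible dynamics exactly. Thus it is enough to imitate a device that reads the $s(t)$ and emits the symbols $o(t)$. The probability of each symbol, given $\mu(t)$, is positive and is a polynomial in hyperbolic tangents of affine functions of $\mu(t)$.

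Fix $r\ge1$ with $2h\|M\|^r\le1/4$, and divide time into blocks of length $r$. In one block the device reads $\mathbf s=(s(t),\dots,s(t+r-1))$ and emits $\mathbf o=(o(t+1),\dots,o(t+r))$.

Write the initial rates as $\mu(t)=2\sin\theta$, componentwise. Let $p_{\mathbf{so}}(\theta)$ be the probability of emitting $\mathbf o$ on input $\mathbf s$, and put $\Phi_{\mathbf s}(\theta)=\arcsin(\mu(t+r)/2)$. These functions are defined and $2\pi$-periodic for all real $\theta$. They are holomorphic and bounded in a complex neighborhood that does not depend on $g$. For real $\theta$, the function $p_{\mathbf{so}}$ is bounded below, and the Jacobian of $\Phi_{\mathbf s}$ has norm at most $2\|M\|^r$.

### 4.2 Derivation of a hidden Markov representation

We will represent $\theta$ by a noisy copy $X$. For $a>0$ and $|\operatorname{Im}z|<a$, let
$$
\kappa(z)=\sum_{l\in\mathbb Z}\frac{e^{ilz}}{\cosh la}
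=\frac\pi a\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(z+2\pi j)}{2a}. \tag{13}
$$
The two forms agree by Poisson summation. Since $|\arg\cosh(x+iy)|\le|y|$ for $|y|<\pi/2$, the second form shows that
$$
\kappa(z)\ne0,\qquad|\arg\kappa(z)|\le\frac{\pi|\operatorname{Im}z|}{2a}. \tag{14}
$$
For a vector argument, $\kappa$ means the product over components. Integrals over the torus use normalized measure, so $\kappa(X-\theta)$ is a probability density in $X$ when $\theta$ is real.

For a periodic function $f$, holomorphic near the set where all $|\operatorname{Im}\theta_b|\le a$, put
$$
f^\sharp(X)=2^{-h}\sum_{\varepsilon\in\{\pm1\}^h}f(X+ia\varepsilon).
$$
This multiplies the Fourier coefficient of index $l$ by $\prod_b\cosh l_ba$. Therefore $\int\kappa(X-\theta)f^\sharp(X)\,dX=f(\theta)$. Define
$$
Q_{\mathbf{so}}(X,X')=\big[\,p_{\mathbf{so}}(\cdot)\,\kappa(X'-\Phi_{\mathbf s}(\cdot))\,\big]^\sharp(X).
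$$

**Lemma 4.** *For a small enough constant $a$, the functions $p^\sharp_{\mathbf{so}}$ and $Q_{\mathbf{so}}$ are real, are bounded below by a positive constant, and are regular expressions, all uniformly in $g$. Moreover,*
$$
\int\kappa(X-\theta)\,Q_{\mathbf{so}}(X,X')\,dX=p_{\mathbf{so}}(\theta)\,\kappa\big(X'-\Phi_{\mathbf s}(\theta)\big), \tag{15}
$$
*and $\int Q_{\mathbf{so}}(X,X')\,dX'=p^\sharp_{\mathbf{so}}(X)$.*

*Proof.* For $\varepsilon\in[-1,1]^h$ and small $a$, Taylor's formula gives
$$
\sum_b\big|\operatorname{Im}\Phi_{\mathbf s,b}(X+ia\varepsilon)\big|\le2h\|M\|^ra+O(a^2)\le a/2 .
$$
So the function defining $Q$ is holomorphic where required, and (15) follows. The last identity holds because $\kappa$ has mean 1 on every horizontal line in its strip.

By (14), the factor $\kappa$ has argument at most $\pi/4$ in absolute value, and its modulus is bounded below. Also $p_{\mathbf{so}}(X+ia\varepsilon)=p_{\mathbf{so}}(X)(1+O(a))$ has argument at most $\pi/8$ in absolute value. Every term in the averages defining $p^\sharp$ and $Q$ thus has real part bounded below. The terms for $\varepsilon$ and $-\varepsilon$ are conjugate, so the averages are real.

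The formulas involve only sums, products, $\sin$, $g$, $\tanh$, $\arcsin$ and $\kappa$. The arguments of $g$ and $\tanh$ have imaginary part $O(a)$. Those of $\arcsin$ lie within $O(a)$ of $[-1/2,1/2]$, and those of $\kappa$ have imaginary part at most $a/2$. This proves regularity. ∎

Summing $p^\sharp_{\mathbf{so}}$ over all outputs gives 1. Summing it over the last $r-i$ outputs gives a function that involves only the first $i$ inputs. Both properties are inherited from $p_{\mathbf{so}}$ by linearity. Given $X$, we can therefore emit the outputs one at a time as the inputs arrive, with joint law $p^\sharp_{\mathbf{so}}(X)$. We then draw $X'$ from the density
$$
R(X')=Q_{\mathbf{so}}(X,X')/p^\sharp_{\mathbf{so}}(X).
$$
Equation (15) says that this gives the correct outputs and that, conditional on them, $X'$ is a noisy copy of the new rates with the same noise law as before. The noise does not accumulate.

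### 4.3 The stochastic network

We restrict $X$ to the grid. One difficulty remains. The circuits of Sect. 3 take many time steps, while $X$ must be updated every $r$ steps. We deal with this by drawing a bounded list of candidates for $X$ in advance.

**Candidates.** Choose $\gamma_0>0$ with $R\ge2\gamma_0$ everywhere. Since $R$ is uniformly Lipschitz, there is a fixed power of two $G$ such that
$$
G^{-h}\sum_{e\in\{0,\dots,G-1\}^h}R(U+2\pi e/G)\le1+\gamma_0/2
$$
for all $U,X,\mathbf s,\mathbf o$.

For each block draw independent uniform grid points $U$ and $V$. The candidates for $X'$ are the points $U+2\pi e/G$, taken modulo $2\pi$, and the spare point $V$. Select $U+2\pi e/G$ with probability
$$
G^{-h}\big[R(U+2\pi e/G)-\gamma_0\big], \tag{16}
$$
and select $V$ with the remaining probability, which is at least $\gamma_0/2$.

The grid average of $R$ is $\approx1$, so the overall probability of selecting $V$ is $\approx\gamma_0$. A grid point $x'$ is therefore selected with probability
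$$
n^{-h}\big[R(x')-\gamma_0\big]+n^{-h}\big[\gamma_0+O(e^{-cn})\big]=n^{-h}R(x')\big(1+O(e^{-cn})\big).
$$

**Programs.** The *program* of a block is a list of all the random choices that might be needed in it. For each candidate $X$ of the preceding block, it contains:

- an $i$th output, for each $i\le r$, each list of $i$ inputs and each list of $i-1$ earlier outputs, drawn from the conditional probabilities of $p^\sharp(X)$;
- the label of a new candidate, for each pair $(\mathbf s,\mathbf o)$, drawn according to (16).

The entries are independent given the candidates, and together they occupy a bounded number of bits. All their probabilities are regular expressions that are bounded below. By Lemma 3, a small circuit draws the program from the old and new candidates, with relative errors $O(e^{-cn})$.

We run this circuit as a pipeline. A layer of fair spins draws a pair $(U,V)$ at every time step, and a delay line of length $r$ supplies the old pair. The circuit then delivers a program at every step, and we use every $r$th one. Given the old candidates, the new candidates and the new program are independent of all programs used earlier.

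**The automaton.** A finite automaton executes the programs. Its state $q(t)$ records the position in the block, the current program and candidate label, the inputs so far in the block, and the output $o(t)$. It is updated from $q(t-1)$, $s(t-1)$ and the output bits $b(t-1)$ of the pipeline. Its number of states does not depend on $n$.

Following [6], we use one gate for each triple $(q,s,b)$. It fires at time $t$ exactly when that triple occurred at time $t-1$. Exactly one of these gates fires at each time, so every function of $q(t)$ is linear in their values. Each gate tests a conjunction of one such linear indicator with conditions on individual bits, so it is a threshold gate. The visible update (12) is also a threshold gate. The whole network has $O(\sqrt n)$ hidden units.

**The likelihood.** Put $\pi_\theta(x)=n^{-h}\kappa(x-\theta)$ on the grid; its total mass is $\approx1$. Let $\theta(0)=\arcsin(\mu(0)/2)$. Start the pipeline at a sufficiently early negative time, drawing the spare candidate for time 0 from the normalized $\pi_{\theta(0)}$. At time 0, start the automaton with this candidate selected and with $o(0)$ drawn independently from its true law. This defines the law of $\sigma(0)$.

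Let $\widetilde Q_{\mathbf{so}}(x,x')$ be the probability that the network, on input $\mathbf s$, emits $\mathbf o$ and moves from $x$ to $x'$. We have shown that it equals $n^{-h}Q_{\mathbf{so}}(x,x')(1+O(e^{-cn}))$. Apply the trapezoidal rule to (15), whose right side is bounded below. This gives
$$
\sum_x\pi_\theta(x)\,\widetilde Q_{\mathbf{so}}(x,x')\ \ge\ (1-Ce^{-cn})\,p_{\mathbf{so}}(\theta)\,\pi_{\Phi_{\mathbf s}(\theta)}(x'). \tag{17}
$$
In both networks the outputs and $s(0)$ determine the inputs through (12). Iterate (17) over the blocks, and sum over the final grid point and over the output sequences compatible with a given visible history. We obtain
$$
P'_T[s]\ge(1-Ce^{-cn})^{T+2}P_T[s].
$$

Finally, replace every gate by a spin and multiply its field by a large number $\beta$. We may assume that gate fields are nonzero in all states reached so far, and there are finitely many such states. For large finite $\beta$, all these spins take their noiseless values in a given step with probability at least $1-e^{-n}$. Every trajectory therefore keeps at least a fraction $(1-e^{-n})^T$ of its probability.

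Given $m$, take the largest power of four $n$ for which the construction uses at most $m$ hidden spins, and leave the others unconnected. Then $n\ge c'm^2$, which proves (4) and Theorem 1. ∎

## 5 Lower bounds

We now assume (5). Constants are uniform in $g\in\mathcal G$.

### 5.1 Values of the rate unit

Write $f_s(\mu)=g(Ls+M\mu)$. For a word $\mathbf v$ of visible patterns, let $f_{\mathbf v}$ be the composition of these maps in time order. Choose patterns $s^+,s^-$ with $Ls^+\ne Ls^-$. On $[-1,1]$ there are $c_0,c_1>0$ with
$$
c_0|x-y|\le|f_s(x)-f_s(y)|\le|M||x-y|,\qquad|f_{s^+}(x)-f_{s^-}(x)|\ge c_1 .
$$
Take the two words of length $r$ consisting of $r-1$ copies of $s^+$ followed by $s^+$ or $s^-$. Their images of $[-1,1]$ are at distance at least $c_1-2|M|^r$. Fix $r$ so that this is at least $c_1/2$.

Concatenating $\ell$ of these words gives $d=2^\ell$ words $\mathbf w$, with intervals $I_{\mathbf w}=f_{\mathbf w}[-1,1]$. Put $\alpha=\min(c_1/2,c_0^r)<1$. If two concatenations agree in their last $j$ blocks and differ in the preceding one, their intervals are at least $\alpha^{j+1}$ apart. For a given $\mathbf w$ there are $d\,2^{-j-1}$ such words $\mathbf w'$. So for any points $\mu_{\mathbf w}\in I_{\mathbf w}$,
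$$
\prod_{\mathbf w'\ne\mathbf w}|\mu_{\mathbf w}-\mu_{\mathbf w'}|\ge\alpha^{2d}. \tag{18}
$$

Every visible pattern has conditional probability at least some $p_0>0$. Fix $i$ with $K_i\ne0$. When $s(t)=s^+$, the conditional mean of $s_i(t+1)$ is $\chi(\mu(t))$, where
$$
\chi(\mu)=\tanh\big[(Js^+)_i+K_i\mu\big].
$$
On $[-1,1]$, $|\chi'|$ is bounded above and away from zero.

### 5.2 Noiseless hidden units

Take $\ell=m+1$. The $2^{m+1}$ intervals $\chi(I_{\mathbf w})$ are at least $c\alpha^\ell$ apart. When $s(t)=s^+$, the model of Theorem 3 can predict at most $2^m$ different means for $s_i(t+1)$. One of the intervals is therefore at distance at least $c\alpha^\ell/2$ from all of them.

At any late time, the corresponding word followed by $s^+$ has just occurred with probability at least $p_0^{r\ell+1}$. The chain rule and Pinsker's inequality give
$$
D\ge\tfrac12\,p_0^{r\ell+1}\,(c\alpha^\ell/2)^2\ge e^{-Cm}.
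$$
This proves Theorem 3. ∎

### 5.3 Stochastic hidden units

Choose a sequence $\tau_k$ whose first $2^\ell$ terms are, for every $\ell$, the equally spaced points $\frac14+\frac14j2^{-\ell}$ with $0\le j<2^\ell$. Put $b_k=\operatorname{artanh}\tau_k$. Let $\nu_k$ be independent and uniform on $[0,\gamma2^{-k}]$, and set
$$
g(x)=\tanh x+\sum_{k\ge1}\nu_k\big[\tanh(x+b_k)-\tanh x\big]. \tag{19}
$$
Then $g\in\mathcal G$ and $|g-\tanh|\le\gamma$. We will show that a long record reveals more about $g$ than the couplings of $m$ spins can express.

**Counting stochastic networks.** Fix a record length $T\ge e^m$, and put $S=N_v+m$ and $B=ST$. For each spin and each of the $2^S$ network states, note the interval $[j/B,(j+1)/B)$ containing the probability of $+1$. Replace that probability by $(j+1)/(B+1)$. For either outcome, the old probability is at most $1+1/B$ times the new one. The probability of a whole trajectory is therefore at most $e$ times its rounded value.

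The rounding for one spin is determined by the signs of at most $2^SB$ affine functions of its $S+1$ parameters. By the usual count for hyperplane arrangements, there are at most $(2^SB+1)^{S+1}$ possibilities.

Let $\overline Q$ be the law of the visible record obtained by mixing uniformly over all roundings and all initial states. For every stochastic network and every initial state,
$$
P'_T[s]\le e^\Lambda\,\overline Q[s],\qquad
\Lambda=1+S\log2+S(S+1)\log(2^SB+1)\le C_0m^2\log T .
$$
Apply this to successive stretches of length $T$, conditional on the visible past. The chain rule gives
$$
TD_m\ \ge\ \inf\mathrm{KL}(P_T\|\overline Q)-C_0m^2\log T, \tag{20}
$$
where the infimum is over initial states of the rate network.

**Reading the rates from a record.** Let $q$ be the largest integer with $p_0^{q+1}\ge T^{-1/8}$. Then $q$ is of order $\log T$, and there are at most $T^{1/8}$ words $\mathbf v$ of length $q$.

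Cut the record into segments of length $q+2$. For each $\mathbf v$, average the last value of $s_i$ over the segments that begin with $(\mathbf v,s^+)$. Each segment begins this way with conditional probability at least $T^{-1/8}$. When it does, the conditional mean of that last spin is $\chi(f_{\mathbf v}(0))+O(|M|^q)$.

By Azuma's inequality, the number of these segments, and the sum of their last spins, each differ from the corresponding sum of conditional means by more than $T^{5/8}$ with probability at most $2e^{-T^{1/4}/8}$. So for large $T$, with probability at least $1/2$, every $\mathbf v$ has at least $T^{3/4}$ segments and every average is within $T^{-1/8}+O(|M|^q)$ of $\chi(f_{\mathbf v}(0))$.

Inverting $\chi$ gives numbers $\hat\mu(\mathbf v)$, computed from the record without knowledge of $g$. There is a constant $c_2>0$ such that $|M|^q\le T^{-c_2}$ and such that the event
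$$
A_g=\big\{\,|\hat\mu(\mathbf v)-f_{\mathbf v}(0)|\le T^{-c_2}\ \text{for all }\mathbf v\,\big\}
$$
has $P_T(A_g)\ge1/2$, for large $T$ and every initial state. Consequently
$$
\mathrm{KL}(P_T\|\overline Q)\ge\tfrac12\log\frac1{\overline Q(A_g)}-\log2. \tag{21}
$$

**Few activation functions fit one record.** Take $d=2^\ell$ with $r\ell\le q$. Fix the $\nu_k$ with $k>d$, and fix a record. Say that $g$ *fits* if the record lies in $A_g$.

Let $\mathbf v^+$ be obtained from $\mathbf v$ by dropping its first letter and appending $s^+$. By contraction, every $g$ that fits satisfies
$$
g\big(Ls^++M\hat\mu(\mathbf v)\big)=\hat\mu(\mathbf v^+)+O(T^{-c_2}).
$$
Suppose some $g_0$ fits. Choose $d$ words $\mathbf v_j$ ending in the $d$ words of Sect. 5.1, and put $x_j=Ls^++Mf_{\mathbf v_j}(0)$, computed with $g_0$. Then every $g$ that fits obeys
$$
|g(x_j)-g_0(x_j)|\le CT^{-c_2},\qquad j=1,\dots,d. \tag{22}
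$$

The values $g(x_j)$ are affine in $\nu_1,\dots,\nu_d$. With $u_j=\tanh x_j$, the coefficient matrix has entries $(1-u_j^2)\tau_k/(1+u_j\tau_k)$. By Cauchy's formula its determinant has modulus
$$
\prod_j(1-u_j^2)\,\prod_k\tau_k\ \frac{\prod_{j<j'}|u_j-u_{j'}|\ \prod_{k<k'}|\tau_k-\tau_{k'}|}{\prod_{j,k}(1+u_j\tau_k)}\ \ge\ e^{-Cd^2}.
$$
Here the $x_j$ are bounded, and (18) together with $M\ne0$ controls the differences of the $u_j$. For the $\tau_k$, the product of the distances from any one to the others has the form $j!\,(d-1-j)!/(4d)^{d-1}$, which is at least $e^{-Cd}$.

The density of $(\nu_1,\dots,\nu_d)$ is at most $e^{Cd^2}$. By (22), the probability that $g$ fits the fixed record is therefore at most $e^{C_1d^2}T^{-c_2d}$. Averaging over records drawn from $\overline Q$ gives
$$
\mathbb E_g\,\overline Q(A_g)\le e^{C_1d^2}\,T^{-c_2d}. \tag{23}
$$

**Choice of parameters.** Let $d$ be a power of two with $C_2m^2\le d<2C_2m^2$, where $C_2\ge1$ will be chosen below. Put $T=\lceil e^{C_3d}\rceil$ with $C_3=\max(1,2C_1/c_2)$. Then $T\ge e^m$, and $r\ell\le q$ for large $m$. The right side of (23) is at most $T^{-c_2d/2}$.

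By Markov's inequality, $\overline Q(A_g)\le T^{-c_2d/4}$ outside a set of $g$ of probability at most $T^{-c_2d/4}$. Outside that set, (20) and (21) give
$$
TD_m\ge\big(c_2d/8-C_0m^2\big)\log T-\log2\ge1,
$$
provided $C_2$ is large enough. Thus $D_m\ge1/T\ge e^{-Cm^2}$.

The argument holds for any fixed values of the $\nu_k$ with $k>d$. Setting them to zero leaves $d+1$ tanh units and proves part (a) of Theorem 2. If instead they are random, the exceptional probabilities are summable in $m$, and the Borel–Cantelli lemma proves part (b). ∎

## 6 Discussion

We have compared the two kinds of hidden units in [1] by the visible processes they can generate. A fixed rate network with $\|M\|<1$ can be imitated to error $\epsilon$ by $O(\sqrt{\log(1/\epsilon)})$ spins. For the self-coupled units of Theorem 2(b) this order is exact. Under (5), noiseless binary units need at least a constant times $\log(1/\epsilon)$.

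One consequence concerns the interpretation of fits. A record of length $T$ from a contracting rate network cannot be reliably distinguished from one produced by $O(\sqrt{\log T})$ suitably initialized hidden spins. A good fit by rate units is therefore, without assumptions on the couplings, little evidence for a large hidden population. The visible couplings of our imitation are $\beta J$, with $\beta$ as large as we please, so an almost perfect likelihood does not fix their scale either.

The relation between the models is not symmetric. Two visible spins that read one free hidden spin, and nothing else, are correlated at equal times, conditional on the visible past. A rate network started from a given state always predicts a product law. Its excess cost on such data is thus at least the mutual information of the pair, however many rate units it has.

Our constants are very poor, and the construction shows what the stochastic model can represent rather than what a learning rule would find. Its couplings lie outside the weak, dense regime of the mean field theory in [1], and we do not know the best error in that regime or for general $M$. It also remains open whether the special form of tanh allows a single pure tanh unit to be imitated with an error smaller than $e^{-Cm^2}$ for every $C$.
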